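# Sums and series of radiant functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which functions on $\mathbb R^n$, $n\ge2$, are sums of radiant functions, i.e. of quasiconvex functions which are minimal at $0$. A function with a locally Lipschitz gradient and a positive radial derivative off $0$ is shown to be a finite sum of radiant functions on each compact set not containing $0$. No weaker modulus of continuity of the gradient suffices, even locally and with arbitrary quasiconvex summands. When series converging on $\mathbb R^n$ are allowed, all $C^{1,\alpha}$ functions with a positive radial derivative have such decompositions exactly when $\alpha>1/2$ in the plane, and exactly when $\alpha=1$ in higher dimensions. We also show that the number of terms needed in a sum of quasiconvex functions cannot be bounded in terms of the dimension.

**Key words** Conjugacy. Coradiant function. Modulus of continuity. Quasiconvexity. Radiant function. Starshaped set.

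## 1 Introduction

Quasiconvexity is not preserved by addition, yet sums of quasiconvex functions appear as soon as one forms a Lagrangian, an expected cost or a welfare function. The question of their nature is of special interest for radiant functions. Penot [10] shows that these functions have a duality theory which needs no extra parameter, and he distinguishes them from the functions whose sublevel sets are merely starshaped. A sum of functions of the first class belongs to the second one. Zaffaroni [13], who records the characterization of sums of quasiconvex functions as an open question, asks about the converse and studies it by means of abstract convexity.

Debreu and Koopmans [3] treat quasiconvex sums of functions of separate variables, and Lara [6] relates such separable sums to starshaped sublevel sets. It is observed in [9, Thm A(iv)] that a $C^2$ function on a cube is the sum of a convex function and $n$ monotone quadratics; these summands need not be radiant. Positive mixtures of indicator functions of convex sets occur in the theory of unimodality [4], and signed ones in discrepancy theory [8].

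Here we determine how much regularity makes the converse true away from the origin, for functions with a positive radial derivative. For finite sums, the answer is $C^{1,1}$ in every dimension $n\ge 2$, and it is exact among all moduli of continuity. For series, the answer in the Hölder scale is $C^{1,\alpha}$ with $\alpha>1/2$ if $n=2$, and $C^{1,1}$ if $n\ge3$. We do not give an intrinsic test for an individual nonsmooth function to be a sum.

The obstruction to finite sums is a second-order property of arbitrary quasiconvex functions in the plane, to be compared with the first-order results in [2]. The planar construction uses the second dyadic decomposition of harmonic analysis [12]. For the limiting exponent $1/2$ we lift curves to the space of positions and slopes, as in [1], and we use a test function suggested by the averaging lemmas of kinetic theory [5].

Following [10], we call $q:\mathbb R^n\to\mathbb R$ *radiant* if its nonempty sublevel sets are convex and contain $0$. A *radiant series* is the sum of a series of radiant functions which converges at every point of $\mathbb R^n$. A *modulus* is a continuous, increasing, concave function $\omega$ on $\mathbb R_+$ with $\omega(0)=0$. A function is of class $C^{1,\omega}$ if, locally, its gradient has a multiple of $\omega$ as a modulus of continuity. We write $C^{1,\alpha}$ when $\omega(t)=t^\alpha$. Smooth means $C^\infty$, and $c$ denotes constants which may change from line to line.

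## 2 A projective framework

Throughout, $n\ge2$ and $Ef(x):=\langle\nabla f(x),x\rangle$. Let $\mathcal S^\omega$ (resp. $\mathcal S^\alpha$) be the set of functions $f$ of class $C^{1,\omega}$ (resp. $C^{1,\alpha}$) on $\mathbb R^n$ with $Ef(x)>0$ for $x\ne0$. We say that $f$ has a decomposition *away from $0$* if it has one on each compact subset of $\mathbb R^n\setminus\{0\}$. The decomposition may depend on that subset.

**Theorem 1** *(a) Away from $0$, every $f\in\mathcal S^1$ is a finite sum of radiant functions which are lower semicontinuous and of class $C^{1,1}$ off $0$.*

*(b) If $\omega(t)/t$ is unbounded, there are $f\in\mathcal S^\omega$ and a ball $U$ such that $f$ is not a finite sum of real-valued quasiconvex functions on any ball contained in $U$.*

**Theorem 2** *Let $0<\alpha\le1$. In order that every $f\in\mathcal S^\alpha$ be a radiant series away from $0$, it is necessary and sufficient that*
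$$\alpha>1/2\quad\text{if } n=2,\qquad\qquad \alpha=1\quad\text{if }n\ge3.$$
*If $n\ge4$, every $f\in\mathcal S^\omega$ is a radiant series away from $0$ if, and only if, $\omega(t)=O(t)$.*

The origin has to be excluded.

**Example.** A radiant series $s$ with $s(0)=0$ satisfies $s(\frac{x+x'}2)\le s(x)+s(x')$. The polynomial $|x|^2+32x_1^2x_2^2$ belongs to $\mathcal S^1$ and violates this inequality at the first two basis vectors.

Given orthonormal coordinates $x=(x',x_n)$, let $H:=\{x_n>0\}$ and define the *chart*
$$\Pi(x):=(y,z):=(x'/x_n,\,-1/x_n).$$
It maps $H$ onto $\{z<0\}$ and preserves segments. Rays become vertical half-lines and $E$ becomes $|z|\partial_z$. If a function $Q$ on $\mathbb R^{n-1}\times\mathbb R$ is constant for large $|y|$, its *lift* $\widetilde Q$ is $Q\circ\Pi$ on $H$ and that constant on the rest of $\mathbb R^n\setminus\{0\}$. It is as regular as $Q$.

A *well* is a bounded, continuous, quasiconvex function $Q$ which is nondecreasing in $z$ and equal to its supremum for large $|y|$. For a well we set $\widetilde Q(0):=\inf Q$. Then $\widetilde Q$ is lower semicontinuous. It is also radiant, since for $r<\sup Q$ the set $\Pi^{-1}([Q\le r])$ is convex and stable under multiplication by $t\in(0,1]$.

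Wells will be built from a classical second-order criterion. For a ball $D$, we denote by $2D$ the concentric ball of double radius.

**Lemma 3** *Let $P:=D\times I$ be the product of a closed ball of $\mathbb R^{n-1}$ and a compact interval. Let $u$ be smooth, convex and nondecreasing in $z$, with $u(y,z)\ge-|y|$. Let $g$ be of class $C^{1,1}$ and supported in $P$, with $|g|\le1$. Suppose that at each $\zeta\in P$ the function $q:=u+g$ satisfies $\partial_zq(\zeta)\ge0$ and*
$$\liminf_{t\to0}t^{-2}\big(q(\zeta+tv)-q(\zeta)\big)>0\quad\text{for every unit vector } v\perp\nabla q(\zeta).\tag{1}$$
*Then there is a smooth well $p=\psi(u+\Phi)$, constant for $y\notin 2D$ and with $0\le\partial_zp\le\partial_zu$, such that $p+g$ is a well. The smooth functions $\psi$, $\Phi=\Phi(y)$ and a bound for $|p|$ depend only on $P$ and on an upper bound for $u$ on $P$.*

**Proof.** Let $M\ge\max_Pu+1$. Take $\Phi\ge0$ smooth and convex, null on $D$ and at least $M+1+|y|$ off $2D$. Take $\psi$ smooth, with $0\le\psi'\le1$, equal to the identity on $(-\infty,M]$ and constant on $[M+1,\infty)$. Then $p+g=\psi(q+\Phi)$, and only the quasiconvexity of $q+\Phi$ needs a proof.

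Suppose that the maximum of $q+\Phi$ on some segment exceeds its values at both ends. Let $\zeta$ be the first point where it is attained. As $\Phi\ge0$ vanishes with its gradient on $P$, relation (1) shows that $\zeta\notin P$. Thus $q+\Phi$ is convex near $\zeta$, hence constant near $\zeta$ on the segment. This contradicts the choice of $\zeta$. $\square$

## 3 Criteria for decomposability

In this section $A:=\{a\le|x|\le b\}$ with $0<a<b$, and $f$ is a $C^1$ function on $\mathbb R^n\setminus\{0\}$ with $Ef>0$ on $A$.

**Proposition 4** *If $f$ is of class $C^2$, then $f$ coincides on $A$ with a finite sum of radiant functions which are lower semicontinuous and of class $C^2$ off $0$.*

**Proof.** Choose $\varepsilon>0$ and an annulus $A'=\{a'\le|x|\le b'\}$, containing $A$ in its interior, such that $h:=f-\varepsilon|x|^2$ satisfies $Eh>0$ on $A'$. Let $\chi$ be smooth, equal to $1$ on $A$, with compact support $K\subset\operatorname{int}A'$. It suffices to approximate $h$ in $C^2(K)$ by finite sums $s$ of lifts of smooth wells. Indeed, for a good approximation, $\varepsilon|x|^2+\chi(h-s)$ is convex and critical at $0$, hence radiant.

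Let $\chi_0$ be a smooth nonincreasing function of $|x|$, equal to $1$ on $K$ and to $0$ for $|x|\ge b'$. Then $h_0:=\chi_0\,(h-\max_{A'}h)$ differs from $h$ by a constant on $K$, and $Eh_0\ge0$ for $|x|\ge a'$. Split $h_0$ by a finite smooth partition of unity which is constant on rays. In a suitable chart, each part becomes a $C^2$ function $F$ vanishing for large $|y|$ and for $z\ge-1/b'$. Moreover $\partial_zF\ge0$ at the points corresponding to $|x|\ge a'$.

Let $\beta$ be smooth and convex, null on $(-\infty,0]$, with $\beta(1)=1$. Let $\psi_0$ be smooth, increasing on $(-\infty,1]$ and null on $[1,\infty)$. Then $w(y,z):=\psi_0(|y|^2+\beta(z))$ is a well which vanishes if $|y|\ge1$ or $z\ge1$. The function $\partial_zw\ge0$ has compact support, and we normalize $\psi_0$ so that its integral is $1$. With $w_\delta:=\delta^{1-n}w(\cdot/\delta)$, the functions $\partial_zw_\delta$ form an approximate identity. Therefore
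$$(F*\partial_zw_\delta)(\zeta)=\int\partial_zF(\zeta')\,w_\delta(\zeta-\zeta')\,d\zeta'$$
tends to $F$ in $C^2$ on compact sets as $\delta\to0$, and it vanishes for large $|y|$.

For $\zeta\in\Pi(K\cap H)$ and small $\delta$, the integrand is supported in a fixed compact set on which $\partial_zF\ge0$. The Riemann sums over this set are nonnegative combinations of translates of $w_\delta$. They converge in $C^2$ on compact sets, which gives the required sums. $\square$

For less regular functions we use the following reduction. By a partition of unity, $f$ coincides on $A$ with a finite sum of lifts $\widetilde F$, in various charts. Each $F$ has the regularity of $f$ and is supported in the interior of a cylinder $D_0\times I\subset\{z<0\}$. Suppose each $F$ can be written as
$$F=W+\sum_iQ_i,\tag{2}$$
where the $Q_i$ are wells, $W$ is of class $C^2$ and constant for large $|y|$, and $E\widetilde W-E\widetilde F$ is as small as we wish on $A$. Then Proposition 4 applies to the sum of the $\widetilde W$, and $f$ is decomposed. Below we set $m:=\min_Ie^z\le1$.

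**Proposition 5** *If $f$ is of class $C^{1,1}$, then $f$ coincides on $A$ with a finite sum of radiant functions which are lower semicontinuous and of class $C^{1,1}$ off $0$.*

**Proof.** Let $L$ be a Lipschitz constant of $\nabla F$ and let $\eta>0$. Fix $\delta\in(0,1)$ with $2\eta m^2/(49\delta)>2L+1$. Cover $D_0$ by finitely many balls $D_j$ with centers $y_j\in D_0$ and radius $\delta$, the overlap of the $2D_j$ being bounded in terms of $n$. Let $(\chi_j(y))$ be a subordinate smooth partition of unity on $D_0$.

Let $F_*$ be a mollification of $F$, and set
$$g_j:=\chi_j\,(F-F_*),\qquad u_j:=\eta\,\big(e^z+|y-y_j|^2/\delta\big).$$
For a fine enough mollification, $g_j$ is supported in $D_j\times I$ and $\nabla g_j$ is $(2L+1)$-Lipschitz. Moreover $|g_j|\le1$, $|\nabla g_j|\le\eta m/2$ and $|\nabla(F-F_*)|\le\eta$.

On $D_j\times I$ we then have $\partial_z(u_j+g_j)\ge\eta m/2$ and $|\nabla_y(u_j+g_j)|\le3\eta$. Hence a unit vector $v$ orthogonal to $\nabla(u_j+g_j)$ has a $y$-component of norm at least $m/7$. It follows that $D^2u_j(v,v)>2L+1$, so that (1) holds.

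Lemma 3 provides wells $p_j$ and $Q_j:=p_j+g_j$. Relation (2) holds with $W:=F_*-\sum_jp_j$. By the bounded overlap, $|\partial_zW-\partial_zF|\le c\eta$ on $\{z<0\}$, and this difference vanishes for $y$ outside a fixed ball. As $\eta$ is arbitrary, the reduction applies. $\square$

**Proposition 6** *Suppose $n=2$ and $f$ is of class $C^{1,\omega}$ with $\int_0^1\omega(t)t^{-3/2}dt<\infty$. Then $f$ coincides on $A$ with a radiant series which converges uniformly on $\mathbb R^2$.*

**Proof.** Let $P:=D_0\times I$. Let $\chi$ be smooth, supported in $P$ and equal to $1$ on the support of $F$. We regard $F$ and $\chi$ as compactly supported functions of $(y,Z)$, where $Z:=e^z+y^2$, and denote the dual variables by $\xi=(\xi_1,\xi_2)$.

*Splitting $F$.* The Littlewood–Paley decomposition gives $F=F^{k_0}+\sum_{k>k_0}F_k$, where $F^{k_0}$ is smooth and tends to $F$ in $C^1$ as $k_0\to\infty$. The spectrum of $F_k$ lies in $\{2^{k-1}\le|\xi|\le2^{k+1}\}$, and $\|F_k\|_\infty\le ca_k$ with $a_k:=2^{-k}\omega(2^{-k})$.

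Take a smooth even partition $\phi_0(\xi_2)+\sum_{j\ge1}\phi(2^{-j}\xi_2)=1$, with $\phi_0$ supported in $[-2,2]$ and $\phi$ in $\{1/2\le|t|\le2\}$. Take also a smooth $\kappa$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}\kappa(\cdot-l)=1$. Put $\Lambda:=2^j$ and $\Theta:=2^{k+2}/\Lambda$. Split $F_k$ by means of the multipliers $\phi_0(\xi_2)$, for $j=0$, and
$$\phi(\xi_2/\Lambda)\,\kappa\big(\Lambda^{1/2}\xi_1/(\Theta\xi_2)-l\big),\qquad 1\le j\le k+1,\quad |l|\le\Lambda^{1/2}+1.$$
The other indices contribute nothing, so there are at most $c2^{k/2}$ pieces. Each displayed multiplier is the fixed test function $\phi(t)\kappa(s/t)$ composed with an invertible linear map. Hence each piece $G$ is real and satisfies $\|G\|_\infty\le ca_k$.

For a nonzero piece, let $\theta:=\Theta$ if $j=0$. Otherwise let $\theta$ be the value of $\xi_1/\xi_2$ at a point of its spectrum. Then $\tau:=1+|\theta|$ lies in $[\Theta/16,2\Theta]$, and on the spectrum of $G$ one has
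$$|\xi_2|\le2\Lambda,\qquad|\xi_1-\theta\xi_2|\le c\tau\Lambda^{1/2}.$$
Use the coordinates $(y,t)$, with $t:=Z+\theta y$. Bernstein's inequality and the Leibniz rule give a constant $c_1$, independent of the piece, such that $\gamma:=\varepsilon\chi G/(c_1a_k\Lambda)$ satisfies
$$|\partial_y^{i}\partial_t^{i'}\gamma|\le\varepsilon\,\tau^{i}\Lambda^{i/2+i'-1}\qquad(i+i'\le2).\tag{3}$$
Here $\varepsilon\in(0,1/4]$ is to be chosen.

*Each piece is absorbed by a well.* Return to the variables $(y,z)$, in which $t=e^z+y^2+\theta y$ is convex. Let $q:=t+\gamma$, so that $\partial_zq=e^z(1+\gamma_t)>0$. Let primes denote derivatives in a unit direction $v=(v_1,v_2)$ at a point of $P$.

If $q'=(1+\gamma_t)t'+\gamma_yv_1$ vanishes, (3) yields $|t'|\le2\varepsilon\tau\Lambda^{-1/2}|v_1|$. Since $t'=(2y+\theta)v_1+e^zv_2$, it follows that $\tau|v_1|\le c_2$, where $c_2$ depends only on $P$. As $t''\ge m$, we get
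$$q''=(1+\gamma_t)t''+\gamma_{tt}t'^2+2\gamma_{ty}t'v_1+\gamma_{yy}v_1^2\ \ge\ m/2-\varepsilon(1+2\varepsilon)^2c_2^2 .$$
Fix $\varepsilon$, depending only on $P$, so that the right side is positive. Lemma 3 applies to $u:=t/\tau$ and $g:=\gamma/\tau$. Thus $Mp+\chi G$ is a well, where
$$M:=c_1a_k\Lambda\tau/\varepsilon\le c2^ka_k .$$
The wells $p$ are uniformly bounded, bounded in $C^2$ on compact sets, and constant for $y\notin2D_0$.

*Summation.* The sum of the numbers $M$ over all pieces is at most $c\sum_{k>k_0}2^{k/2}\omega(2^{-k})$. This is finite and tends to $0$ as $k_0\to\infty$. Hence (2) holds with the wells $Mp+\chi G$ and with $W:=\chi F^{k_0}-\sum Mp$, which is of class $C^2$. The series of wells converges normally, and $E\widetilde W\to E\widetilde F$ uniformly on $A$. $\square$

## 4 Obstructions to finite sums

Let $S\subset\mathbb R^2$ be a closed square of side at most $1$, tiled by open squares of side $r$, called *cells*. Let $q:S\to[0,1]$ be quasiconvex and let $K_t$ be the closure of $[q\le t]$. We keep only those $K_t$ which have interior points. For a cell $Q$, let $N(Q)$ be the set of outer unit normals to the sets $K_t$ at points of $\partial K_t\cap Q$.

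**Lemma 7** *For $\vartheta>0$, at most $c/(r\vartheta^2)$ cells $Q$ have normals $\nu,\nu'\in N(Q)$ with $|\det(\nu,\nu')|\ge\vartheta$. The constant $c$ is absolute.*

**Proof.** We may suppose $\vartheta\le1$. Fix a set of at most $c/\vartheta$ unit vectors which meets every closed arc of length $\vartheta/8$.

Let $Q$ be a cell as in the statement, with center $x_Q$, and let $K_Q$ be the smaller of the two sets $K_t$ giving $\nu$ and $\nu'$. Then $K_Q$ meets $Q$, and
$$\langle\nu,x-x_Q\rangle\le r,\qquad\langle\nu',x-x_Q\rangle\le r\qquad\forall x\in K_Q.\tag{4}$$
Choose $\xi$ in the fixed set, on the short arc from $\nu$ to $\nu'$, at an angle $\gamma\in[\vartheta/8,\vartheta/4]$ from $\nu$. Label $Q$ by the pair $(\xi,\lfloor\langle\xi,x_Q\rangle/r\rfloor)$. There are at most $c/(r\vartheta)$ labels.

Among the cells with a given label, take $Q$ with the largest $K_Q$. Every cell with this label contains a point $x\in K_Q$. The vector $v:=x-x_Q$ satisfies (4) and $|\langle\xi,v\rangle|\le2r$. In orthonormal coordinates with $\xi=(0,1)$ we may write
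$$\nu=(-\sin\gamma,\cos\gamma),\qquad\nu'=(\sin\gamma',\cos\gamma'),\qquad\sin\gamma'\ge3\vartheta/4 .$$
Thus $|v_2|\le2r$, $-v_1\sin\gamma\le3r$ and $v_1\sin\gamma'\le3r$. All these cells therefore meet a rectangle with sides $cr/\vartheta$ and $4r$, so there are at most $c/\vartheta$ of them. $\square$

**Proposition 8** *For every $\varepsilon>0$ there is $M$, independent of $q$ and $r$, such that all cells $Q$ but at most $\varepsilon r^{-2}$ have a unit vector $\tau$ with*
$$\Big|\int q\,\partial_\tau^2\varphi\Big|\le Mr^2\big(\|\varphi\|_\infty+r\|\nabla\varphi\|_\infty\big)\qquad\forall\varphi\in C_c^\infty(Q).$$

**Proof.** Let $\ell_t(Q)$ and $k_t(Q)$ be the length and the total turning, corners included, of $\partial K_t\cap Q$. Their sums over all cells are at most $4$ and $2\pi$. By Markov's inequality, all cells but $\varepsilon r^{-2}/2$ satisfy
$$\int_0^1(\ell_t+k_t)(Q)\,dt\le cr^2/\varepsilon.$$
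Discard also the cells of Lemma 7, with $\vartheta^2$ a multiple of $r/\varepsilon$ chosen so that there are at most $\varepsilon r^{-2}/2$ of them. In each remaining cell there is a unit vector $\tau$ with $|\langle\tau,\nu\rangle|\le\vartheta$ for all $\nu\in N(Q)$.

Let $s$, $T$, $\nu$ be the arc length, the tangent and the normal of $\partial K_t$. The divergence theorem gives
$$\int_{K_t}\partial_\tau^2\varphi=\int_{\partial K_t}\Big(\langle\tau,\nu\rangle\langle\tau,T\rangle\frac{d\varphi}{ds}+\langle\tau,\nu\rangle^2\,\partial_\nu\varphi\Big)ds.$$
The factor $\langle\tau,\nu\rangle\langle\tau,T\rangle$ is a $1$-Lipschitz function of the angle of $T$. Integrating the first term by parts, we bound the right side by $\|\varphi\|_\infty k_t(Q)+\vartheta^2\|\nabla\varphi\|_\infty\ell_t(Q)$. It remains to use $\int q\,\partial_\tau^2\varphi=-\int_0^1\int_{K_t}\partial_\tau^2\varphi\,dt$. $\square$

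Suppose now that $\omega(t)/t$ is unbounded, so that it tends to $\infty$ as $t\to0$. Choose a decreasing sequence $(r_j)_{j\ge1}$ of powers of $1/2$ with
$$2^jj!\le\omega(r_j)/r_j,\qquad(j+1)!\,r_{j+1}^2\le2^{-j}r_j^2.$$
For $1\le N\le\infty$ set
$$\Phi_N(x):=\sum_{k=1}^Ne^{-k}\cos2\pi(x_1+kx_2),\qquad G_N(x):=\sum_{j\ge1}j!\,r_j^2\,\Phi_N(x/r_j).$$
The gradient of the $j$-th term of $G_N$ is bounded by $c2^{-j}\omega(r_j)$. Its modulus of continuity is at most $c2^{-j}\omega(r_j)\min(1,t/r_j)\le c2^{-j}\omega(t)$. Hence $G_N$ is of class $C^{1,\omega}$.

We shall use the fact that a real-valued quasiconvex function $q$ is bounded above on polytopes. It is also lower semicontinuous off the null set $\bigcup_{t\in\mathbb Q}\partial[q<t]$.

**Proposition 9** *Let $1\le m<N$ and let $h$ be of class $C^2$. On no ball of $\mathbb R^n$ is $h+G_N$ a sum of $m$ real-valued quasiconvex functions.*

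**Proof.** By restriction to a plane we may suppose $n=2$. Suppose $h+G_N=q_1+\dots+q_m$ on a disc. By the preceding fact, all the $q_i$ are bounded on some dyadic square $S$.

Normalize the $q_i$ and apply Proposition 8 with $m\varepsilon$ smaller than the area of $S$. For each large $j$, with $r:=r_j$, we get a cell $x_0+(0,r)^2$, $x_0\in r\mathbb Z^2$, which is good for all the $q_i$. Let $\tau_1,\dots,\tau_m$ be the corresponding directions and let $\mathcal D:=\partial_{\tau_1}^2\cdots\partial_{\tau_m}^2$.

Fix a nonzero $\chi\ge0$ in $C_c^\infty((0,1)^2)$. Put $\psi:=\chi\,\mathcal D\Phi_N$ and
$$J(g):=r^{-2}\int_{(0,1)^2}g(x_0+rw)\,\mathcal D\psi(w)\,dw.$$
Each derivative of $\psi$ is bounded independently of $j$. Since $\mathcal D$ contains the factor $\partial_{\tau_i}^2$, Proposition 8 gives $|J(q_i)|\le c$.

On the other hand, $|J(g)|$ is bounded both by $c\sup_S|D^2g|$ and by $cr^{-2}\sup_S|g|$. Thus $h$ and the terms of $G_N$ of index different from $j$ contribute $O((j-1)!)$ to $J(h+G_N)$. By periodicity, the $j$-th term contributes
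$$j!\int\chi\,(\mathcal D\Phi_N)^2 .$$
Each $\tau_i$ is orthogonal to at most one of the vectors $(1,k)$. As $m<N$, the analytic function $\mathcal D\Phi_N$ is not identically $0$. By compactness, the last integral has a positive lower bound independent of the $\tau_i$. Hence $J(h+G_N)\to\infty$ with $j$, a contradiction. $\square$

The next statement shows how the number of terms changes below $C^{1,1}$. The decomposition in (a) is the one in [9].

**Corollary 10** *(a) On a closed ball of $\mathbb R^n$, every $C^{1,1}$ function is a sum of $n+1$ real-valued quasiconvex functions, and $n$ do not always suffice.*

*(b) If $\omega(t)/t$ is unbounded and $N\ge2$ is an integer, some $C^{1,\omega}$ function is a sum of $N$ quasiconvex functions on $\mathbb R^n$, and of fewer on no ball.*

**Proof.** (a) For large $M$, the function $f+M|x-a|^2$ is convex on the ball. For suitable $a$, each $-M(x_i-a_i)^2$ is monotone in $x_i$ there. This gives the decomposition.

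Suppose $-|x|^2=q_1+\dots+q_n$ on the closed unit ball. Take an interior point $x_0$ at which all the $q_i$ are lower semicontinuous. For small $\varepsilon>0$, the convex sets $[q_i<q_i(x_0)-\varepsilon]$ cover the unit sphere, and their closures miss $x_0$. Hence they lie in open half-spaces $\{\langle\xi_i,x-x_0\rangle<0\}$. There is $v\ne0$ with $\langle\xi_i,v\rangle\ge0$ for $i=1,\dots,n$. The ray $x_0+\mathbb R_+v$ meets the sphere outside these half-spaces, a contradiction.

(b) One has $G_N=\sum_{k\le N}g_k(x_1+kx_2)$, where the $g_k$ have bounded derivatives. Add to each $g_k$ a linear function making it increasing, and apply Proposition 9. $\square$

## 5 Obstructions to series

Let $s=\sum_iq_i$ be a radiant series. Let $M_i$ be the maximum of $q_i$ on the vertices of a fixed simplex. Convergence at $0$ and at the vertices gives $\sum_i(M_i-q_i(0))<\infty$, and on the simplex
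$$q_i=M_i-\int_{q_i(0)}^{M_i}1_{[q_i\le t]}\,dt.$$
Call a set *lower* if it is stable under decreasing $z$. On any compact subset of $\{z<0\}$, the function $F:=s\circ\Pi^{-1}$ therefore has the form
$$F=\text{const}-\int1_C\,d\mu(C).\tag{5}$$
Here the sets $C=\Pi([q_i\le t]\cap H)$ are convex lower subsets of $\{z<0\}$, and $\mu$ is the finite measure given by $dt$ on the disjoint union of the intervals $[q_i(0),M_i]$. We discard the empty sets.

For $\lambda\ge2$ put $L_2(\lambda):=\log\lambda$ and $L_3(\lambda):=1$.

**Lemma 11** *Let $d\in\{2,3\}$, let $D$ be the unit ball of $\mathbb R^d$ and let $\chi\in C_c^\infty(\mathbb R)$. For a convex lower set $C\subset\mathbb R^d\times(-\infty,0)$, let $V(t)$ be the volume of $C_t:=\{y\in D:(y,t+|y|^2)\in C\}$. Then, with $c$ independent of $C$,*
$$\Big|\int V(t)\chi(t)e^{i\lambda t}dt\Big|\le c\,\lambda^{-2}L_d(\lambda)\qquad(\lambda\ge2).$$

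**Proof.** We may suppose that some $C_t$ is nonempty. Let $t^*\le0$ be the supremum of such $t$, and put $\sigma:=t^*-t$. The set $\{(y,t):y\in C_t\}$ is convex and lower. By the Brunn–Minkowski theorem [11], $v:=V^{1/d}$ is concave and nonincreasing on $(-\infty,t^*)$. Hence $|v'|\le v/\sigma$.

If $y,y'\in C_t$, their midpoint belongs to $C_{t+|y-y'|^2/4}$. Thus $|y-y'|^2\le4\sigma$ and $V\le c\min(1,\sigma^{d/2})$. It follows that $|V'|\le dV/\sigma\le c$, so that $V$ is Lipschitz on $\mathbb R$. As measures on $(-\infty,t^*)$,
$$V''\le d(d-1)V/\sigma^2\le c\min(\sigma^{-2},\sigma^{d/2-2}).$$
As $V'$ is bounded, its total variation on $(-\infty,t^*-1/\lambda)$ is at most $cL_d(\lambda)$. Integrate by parts once on $\mathbb R$, and once more on that half-line. The remaining interval has length $1/\lambda$, and the estimate follows. $\square$

**Proposition 12** *Let $d\in\{2,3\}$ with $d<n$, and suppose $\omega(t)/(tL_d(1/t))$ is unbounded as $t\to0$. There is $G$ of class $C^{1,\omega}$ such that, for every smooth $h$, the function $h+G$ is not of the form (5) on $\{|y|\le1,\ -4\le z\le-2\}$.*

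**Proof.** By restriction we may suppose $n=d+1$. Choose $\lambda_j\ge2$ with $\lambda_{j+1}\ge2\lambda_j$ and
$$a_j:=2^{-j}\lambda_j\,\omega(1/\lambda_j)\ge jL_d(\lambda_j).$$
As in Section 4, $g(t):=\sum_ja_j\lambda_j^{-2}\cos\lambda_jt$ is of class $C^{1,\omega}$. Put $G(y,z):=g(z-|y|^2)$.

Suppose (5) holds for $h+G$. Integrate it over the paraboloids $\{(y,t+|y|^2):y\in D\}$, for $t\in(-4,-3)$. Let $\chi\in C_c^\infty((-4,-3))$ have integral $1$. Lemma 11 gives $\int g\chi e^{i\lambda t}dt=O(\lambda^{-2}L_d(\lambda))$. For $\lambda=\lambda_j$, however, this integral is $\frac12a_j\lambda_j^{-2}+O(\lambda_j^{-3})$, a contradiction. $\square$

To exclude the exponent $1/2$ in the plane, we use a dense family of parabolas. Let $(\kappa_j,\xi_j)$ take each rational value in $[1,2]\times[-3,3]$ infinitely often, and set
$$\lambda_j:=2^j,\qquad u_j:=z-\kappa_jy^2/2-\xi_jy,\qquad G:=\sum_{j\ge1}\lambda_j^{-3/2}\sin(\lambda_ju_j).$$
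Locally, the $j$-th term has gradient $O(\lambda_j^{-1/2})$ and Hessian $O(\lambda_j^{1/2})$. Hence $G$ is of class $C^{1,1/2}$.

**Proposition 13** *Let $n=2$. For every smooth $h$, the function $F:=h+G$ is not of the form (5) on $U:=(-1,1)\times(-2,-1)$.*

**Proof.** Suppose it is. Up to null sets we may take the sets $C$ closed, so that each is the hypograph of an upper semicontinuous concave function.

*Lifting the boundaries.* Let $\Gamma_C$ be the set of $(y,z,\theta)$ such that $(y,z)$ is on the graph of that function and $\theta$ is a supergradient at $y$. By Minty's theorem [7], for each $\kappa>0$ the quantity $\xi:=\theta-\kappa y$ parametrizes $\Gamma_C$ by the whole real line. In this parameter the curve is locally Lipschitz, $y$ is nonincreasing, $\theta$ is nondecreasing, and $dz=\theta\,dy$.

Let $\rho$ and $\sigma$ be the integrals, with respect to $\mu$, of the measures $|dy|$ and $|d\theta|$ on $\Gamma_C$. Put $\nu_\kappa:=\sigma+\kappa\rho$ and $X:=\partial_y+\theta\partial_z$. Let $\phi\in C_c^\infty(U)$. The following properties hold.

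(i) By (5), $\int\phi\,d\rho=\int\phi\,\partial_zF\,dy\,dz$. Moreover $\rho(U\times\mathbb R)<\infty$.

(ii) The image of $\phi\nu_\kappa$ under $\theta-\kappa y$ has a bounded continuous density $N$. Indeed $|d\theta|+\kappa|dy|=d\xi$ on $\Gamma_C$, so $N(\xi)$ is the $\mu$-integral of the value of $\phi$ at the point of $\Gamma_C$ with parameter $\xi$.

(iii) Let $\varphi(y,z,\theta)$ be smooth, vanish for $(y,z)$ outside a compact subset of $U$, and tend uniformly to $0$ as $|\theta|\to\infty$. Then $\int X\varphi\,d\rho=\int\partial_\theta\varphi\,d\sigma$ when both integrals converge absolutely. This follows by integrating $d\varphi$ along each $\Gamma_C$.

We have $\partial_zG=\sum_k\lambda_k^{-1/2}\cos(\lambda_ku_k)$. Using (i) and integrating the nonconstant oscillations by parts in $z$, we obtain
$$\lambda_j^{1/2}\int\phi\cos(\lambda_ju_j)\,d\rho\longrightarrow\frac12\int\phi.\tag{6}$$
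We shall choose $\phi$ and a subsequence for which this fails.

*Choice of a parabola.* Let $\Omega:=U\times(-1,1)$ and let $\mathcal L$ be Lebesgue measure. Let $m(\kappa)$ be the largest number such that $\nu_\kappa\ge m(\kappa)\mathcal L$ on $\Omega$. The function $m$ is finite and concave on $(0,\infty)$.

Put $\eta:=1/30$. Only finitely many points of $[1,2]$ carry a jump of $m'$ of size at least $\eta$. Hence there are a rational $\kappa\in[1,2]$ and $\varepsilon\in(0,1)$ such that
$$m(\kappa)\le\bar m+\eta\varepsilon,\qquad\text{where } m(\kappa\pm\varepsilon)=:\bar m\pm\varepsilon\rho_0 .$$
The two inequalities $\nu_\kappa\pm\varepsilon\rho\ge m(\kappa\pm\varepsilon)\mathcal L$ give
$$\varepsilon\,|\rho-\rho_0\mathcal L|\le\nu':=\nu_\kappa-\bar m\mathcal L\quad\text{on }\Omega.\tag{7}$$

By the maximality of $m(\kappa)$, the inequality $\nu'\ge2\eta\varepsilon\mathcal L$ fails on $\Omega$. Using a partition of unity, we see that it fails against some product $\phi(y,z)\chi(\theta-\kappa y)$ of nonnegative test functions, with support in $\Omega$. By (ii) there is a rational $\xi$ with $\chi(\xi)>0$ and
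$$N(\xi)-\bar m\int\phi<2\eta\varepsilon\int\phi.\tag{8}$$
Put $s:=\theta-\kappa y-\xi$. Then $|\xi|<3$, and for some $s_0>0$ the set $\{(y,z)\in\operatorname{supp}\phi,\ |s|\le s_0\}$ lies in $\Omega$.

*The contradiction.* Let $j\to\infty$ with $(\kappa_j,\xi_j)=(\kappa,\xi)$. Write $\lambda:=\lambda_j$, $u:=u_j$ and $\delta:=\lambda^{-1/2}$. Note that $Xu=s$ and $Xs=-\kappa$. Set
$$K(r):=\frac r{1+r^2},\qquad P_\delta(s):=\frac\delta{\delta^2+s^2}.$$
Property (iii), applied to $\varphi:=\phi\,K(s/\delta)\sin\lambda u$, gives
$$\begin{aligned}\lambda^{1/2}\int\phi\cos\lambda u\,d\rho={}&\int\phi\,P_\delta(s)\cos\lambda u\,d\rho+\int\phi\,\delta^{-1}K'(s/\delta)\sin\lambda u\,d\nu_\kappa\\&-\int X\phi\;K(s/\delta)\sin\lambda u\,d\rho.\end{aligned}$$
The last integrand is uniformly bounded, since $|X\phi|\le c(1+|s|)$, and it tends to $0$ at every point. Hence the last integral tends to $0$.

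In the first two integrals on the right, we have $\delta^{-1}|K'(s/\delta)|\le P_\delta(s)$ and $\rho\le\nu_\kappa$. By (ii), the region $|s|>s_0$ contributes $O(\delta)$. On the region $|s|\le s_0$, we may replace $\rho$ by $\rho-\rho_0\mathcal L$ and $\nu_\kappa$ by $\nu'$. The error is $O(1/\lambda)$, by an integration by parts in $z$.

Using (7), then (ii) and (8), we bound the upper limit of the left side by
$$\Big(1+\frac1\varepsilon\Big)\lim_{\delta\to0}\int_{|s|\le s_0}\phi P_\delta(s)\,d\nu'=\Big(1+\frac1\varepsilon\Big)\pi\Big(N(\xi)-\bar m\int\phi\Big)<4\pi\eta\int\phi .$$
As $4\pi\eta<1/2$, this contradicts (6). $\square$

**Proof of Theorems 1 and 2.** The positive assertions follow from Propositions 5 and 6.

For the negative ones, let $g$ be $G_\infty$ in the case of Theorem 1. In the case of Theorem 2, let $g:=G\circ\Pi$, where $G$ is given by Proposition 13 if $n=2$, by Proposition 12 with $d=2$ if $n=3$, and by Proposition 12 with $d=3$ if $n\ge4$. Let $\chi\in C_c^\infty(H)$ be equal to $1$ on a ball $U$ in the first case, and on the preimage under $\Pi$ of the set considered in the proposition in the second case.

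For small $\varepsilon>0$, the function $f:=|x|^2+\varepsilon\chi g$ satisfies $Ef>0$ off $0$ and has the required regularity. Where $\chi=1$, the function $f/\varepsilon$ is the sum of $g$ and a smooth function. Propositions 9, 12 and 13 give the conclusions. $\square$

For series, the exact condition on a general modulus remains open in dimensions $2$ and $3$. If $n=2$, the condition of Proposition 6 is sufficient and $\omega(t)=\sqrt t$ is not. If $n=3$, the condition $\omega(t)=O(t)$ is sufficient and $\omega(t)=O(t\log(1/t))$ is necessary.

## 6 Links with conjugacies and coradiant functions

Consider the conjugate $q^\Delta(x^*):=-\inf\{q(x):\langle x,x^*\rangle>1\}$ of [10]. If $q$ is radiant and lower semicontinuous, the separation theorem gives $q=(q^\Delta)^\Delta$ off $0$. Thus, by Theorem 1(a), every $f\in\mathcal S^1$ is, away from $0$, a finite sum of conjugates:
$$f(x)=\sum_{i=1}^m\sup\{-g_i(x^*):\langle x,x^*\rangle>1\},\qquad g_i:=q_i^\Delta .$$

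A function with values in $\mathbb R\cup\{+\infty\}$ is *coradiant* if its sublevel sets are convex, do not contain $0$ and are stable under multiplication by $t\ge1$. The decompositions carry over to this class.

**Corollary 14** *Let $f$ be of class $C^{1,1}$ on $H$, with $Ef<0$. On each compact subset $K$ of $H$, $f$ is a finite sum of coradiant functions. If $n=2$ and $f$ is only of class $C^{1,\alpha}$ with $\alpha>1/2$, it is the sum on $K$ of a uniformly convergent series of coradiant functions.*

**Proof.** Choose $l>0$ with $K\subset H_l:=\{lx_n>1\}$. The map $T(x):=x/(lx_n-1)$ is an involution of $H_l$. It preserves segments and reverses the order on each ray. Hence $F:=f\circ T\circ\Pi^{-1}$ satisfies $\partial_zF>0$ on $\{-l<z<0\}$.

Take a smooth map $\beta:\mathbb R\to(-l,0)$ with $\beta'>0$, and a smooth compactly supported function $\chi(y)$ with values in $[0,1]$. Choose them so that $\beta(z)=z$ and $\chi(y)=1$ on $\Pi(T(K))$. Define
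$$f_1:=\chi(y)F(y,\beta(z))+(1-\chi(y))|x|^2\ \text{ on } H,\qquad f_1:=|x|^2\ \text{ elsewhere}.$$
Off $0$, the function $f_1$ has the regularity of $f$ and satisfies $Ef_1>0$.

By Proposition 5 or 6, $f\circ T=f_1=\sum_iq_i$ on $T(K)$, with radiant $q_i$. The functions equal to $q_i\circ T$ on $H_l$ and to $+\infty$ elsewhere are coradiant, and their sum is $f$ on $K$. $\square$

## References

[1] A. Chambolle and T. Pock, Total roto-translational variation, Numer. Math. 142 (2019), 611-666.

[2] J.-P. Crouzeix, Continuity and differentiability properties of quasiconvex functions on $\mathbb R^n$, in *Generalized Concavity in Optimization and Economics*, S. Schaible and W.T. Ziemba, eds., Academic Press, New York (1981), 109-129.

[3] G. Debreu and T.C. Koopmans, Additively decomposed quasiconvex functions, Math. Programming 24 (1982), 1-38.

[4] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*, Academic Press, Boston (1988).

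[5] F. Golse, P.-L. Lions, B. Perthame and R. Sentis, Regularity of the moments of the solution of a transport equation, J. Funct. Anal. 76 (1988), 110-125.

[6] F. Lara, On Debreu-Koopmans theorem for additively decomposed quasiconvex functions with applications, arXiv:2603.17088 (2026).

[7] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341-346.

[8] F. Pausinger and A.M. Svane, A Koksma-Hlawka inequality for general discrepancy systems, J. Complexity 31 (2015), 773-797.

[9] M. Pedramfar, R. Khanna, C.J. Quinn and V. Aggarwal, Tilted convexity and an exact offline-online separation, arXiv:2611.03472 (2026).

[10] J.-P. Penot, Radiant and coradiant dualities, Pacific J. Optim. 6 (2010), 263-279.

[11] R. Schneider, *Convex Bodies: The Brunn-Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge (2014).

[12] A. Seeger, C.D. Sogge and E.M. Stein, Regularity properties of Fourier integral operators, Ann. of Math. 134 (1991), 231-251.

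[13] A. Zaffaroni, Is every radiant function the sum of quasiconvex functions? Math. Methods Oper. Res. 59 (2004), 221-233.
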